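# A Critical Jump Index for Neumann FBSDEs of State-Constrained Dam and Reservoir Systems with Convex Costs

Claude

*Autonomous unpublished manuscript*

**(Short title: A Critical Jump Index for Dam Control)**

**Abstract**

We study a reservoir whose inflow is a continuous-state branching process with immigration, driven by tempered stable jumps of index $\alpha\in(0,1)$. The control is the rate of change of the outflow, penalized quadratically but not bounded pointwise. The outflow is confined to an interval, and the water volume is reflected at the empty and full levels. Yoshioka (2021) obtained sub-optimal controls under these constraints and suggested a Neumann boundary condition as a remedy. We show that the validity of the resulting forward-backward stochastic differential equations (FBSDEs) depends on $\alpha$. Suppose first that spill and shortage carry prices above an explicit level, which makes the problem convex. For $\alpha>1/2$, the FBSDEs have a unique solution for every horizon, discount rate and initial state, and this solution is the optimal control. For every $\alpha<1/2$, there is a problem in the same class whose FBSDEs have no solution. Without the price condition, and in particular for the original objective, we prove for $\alpha>3/4$ that every optimal control solves the FBSDEs; such controls exist in the weak formulation. This range contains the index 0.923 fitted to river data. What decides the question is whether the optimal water volume touches a boundary without any spill or shortage.

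**Keywords** Dam and reservoir system; Branching process with immigration; State constraint; Stochastic maximum principle; Regularization by noise

## 1. Introduction

### 1.1 Study background

An operating rule for a dam rests on the marginal value of stored water. This value changes abruptly at the limits of the reservoir. An extra unit of water is lost if the reservoir later overflows, but it is retained if the level peaks just below the crest. An operator who can change the outflow only gradually may therefore aim at the borderline and fill or empty the reservoir exactly. Whether this is optimal depends on how erratic the inflow is.

Yoshioka [1] modeled clustered floods by a continuous-state branching process with immigration (CBI process) and derived FBSDEs for the optimal operation. They are exact without state constraints. With constraints, the unconstrained backward equations were retained, giving sub-optimal controls. Section 5 of [1] leaves the exact treatment open and points to a Neumann condition on the adjoint variables.

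### 1.2 Mathematical background

Neumann conditions are well understood in dynamic programming. They hold in the viscosity sense for deterministic reflected systems [2] and for possibly degenerate stochastic ones [3]. Under a non-degeneracy assumption, Bayraktar and Qiu [4] obtained regular solutions and optimal feedbacks. Optimal relaxed controls are known to exist for reflected jump systems [5]. None of these results identifies the adjoint process when the reflected variable has no noise of its own, as in a reservoir.

For reflected diffusions, the derivative of a path with respect to its data loses its normal component at the boundary [6-7]. These results use the oscillation of Brownian paths. A water volume has Lipschitz paths and can touch a boundary tangentially. In deterministic control of acceleration, such touches occur for open sets of data [8], and maximum principles for reflected systems contain additional measure multipliers [9]. The question is thus whether jumps remove these touches from paths that the optimizer itself selects.

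We use three known ideas. Fractional semiconcavity appears under state constraints in [10]. Value functions are more regular along minimizers than elsewhere [11]. Stable noise dominates a $\gamma$-Hölder drift when $\alpha+\gamma>1$ [12], a principle that underlies the estimates in [13-14]. In our problem the drift is the unknown optimal feedback, so its regularity must be proved.

### 1.3 Objectives and contributions

We consider the constrained model of [1] without a pointwise bound on the control, and we allow prices for spill and shortage. Under a price condition that implies convexity, the Neumann FBSDEs are uniquely solvable and characterize the optimum for $\alpha>1/2$ (**Theorem 1**). In the same class they can be unsolvable for every $\alpha<1/2$ (**Theorem 2**). For arbitrary prices, including the zero prices of [1], they are necessary for optimality when $\alpha>3/4$ (**Theorem 3**). We know of no earlier threshold of this kind for a maximum principle.

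### 1.4 Structure of this paper

**Section 2** formulates the problem, **Section 3** states the results, and **Section 4** lists what remains open. **Appendix A** explains the threshold by scaling. **Appendix B** collects basic estimates, and **Appendix C** contains the proofs.

## 2. System dynamics and optimality

### 2.1 Target dynamics

Let $N(\mathrm du,\mathrm dz,\mathrm dt)$ be a Poisson random measure on $(0,\infty)^3$ with intensity $\mathrm du\,\nu(\mathrm dz)\,\mathrm dt$, where $\nu(\mathrm dz)=cz^{-1-\alpha}e^{-bz}\mathrm dz$, $b,c>0$ and $0<\alpha<1$. With $\rho,\underline Q>0$, the inflow solves

$$\mathrm dQ_t=\rho(\underline Q-Q_t)\mathrm dt+\int_0^\infty\!\!\int_0^{Q_{t-}}z\,N(\mathrm du,\mathrm dz,\mathrm dt). \tag{1}$$

The outflow $q$ and the water volume $V$ satisfy

$$\mathrm dq_t=a_t\mathrm dt,\qquad V_t=X_t+\underline\eta_t-\bar\eta_t,\qquad X_t=V_0+\int_0^tv_s\mathrm ds,\qquad v=Q-q. \tag{2}$$

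### 2.2 State constraint

Fix $\bar q>\underline Q$ and $\bar V,T>0$. The state $x=(Q,q,V)$ lies in $E=[\underline Q,\infty)\times[0,\bar q]\times[0,\bar V]$ and starts from a given point. The shortage $\underline\eta$ and the spill $\bar\eta$ are the Skorokhod regulators. They start at zero and increase only when $V=0$ and $V=\bar V$, respectively. We say that there is *no pushing* on an interval if both are constant there.

An *admissible control* consists of a filtered probability space satisfying the usual conditions, a measure $N$ that is Poisson for its filtration $(\mathcal F_t)$, and a progressive process $a$ with $\mathbb E\int_0^Ta_t^2\mathrm dt<\infty$ and $0\le q\le\bar q$. It is *strong* if $a$ is adapted to the filtration of $N$. In the notation of [1], we take $\bar a=+\infty$.

### 2.3 Objective functional

We minimize

$$\mathcal C(a)=\mathbb E\Big[\int_0^Te^{-\delta t}\Big(\frac{w_3}2a_t^2+f(Q_t,q_t)\Big)\mathrm dt+F(X)\Big], \tag{3}$$

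$$F(X)=\int_0^Te^{-\delta t}\big(h(t,V_t)\mathrm dt+\underline\kappa\,\mathrm d\underline\eta_t+\bar\kappa\,\mathrm d\bar\eta_t\big), \tag{4}$$

where $f=\frac{w_1}2(Q-q)^2+j(q)$ and $h=\frac{w_2}2(V-\hat V_t)^2$. Here $\delta,w_3>0$ and $w_1,w_2,\underline\kappa,\bar\kappa\ge0$. The target $\hat V$ is bounded and Borel, and $j$ is convex with Lipschitz derivative. For $\underline\kappa=\bar\kappa=0$, the functional $-\mathcal C$ is the objective of [1].

The *price condition* is

$$-\delta\underline\kappa\le w_2(V-\hat V_t)\le\delta\bar\kappa\qquad(0\le t\le T,\ 0\le V\le\bar V). \tag{5}$$

It is assumed only where stated.

### 2.4 FBSDEs

Let $\tau_t=\inf\{s\in[t,T]:V_s\in\{0,\bar V\}\}$ be the next contact time, with $\inf\emptyset=\infty$. Set

$$\Pi_t=\int_t^{\tau_t\wedge T}e^{-\delta s}h_V(s,V_s)\mathrm ds+e^{-\delta\tau_t}\big(\bar\kappa\mathbf 1_{\{V_{\tau_t}=\bar V\}}-\underline\kappa\mathbf 1_{\{V_{\tau_t}=0\}}\big)\mathbf 1_{\{\tau_t\le T\}}, \tag{6}$$

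$$p^{(V)}_t=-e^{\delta t}\,\mathbb E[\Pi_t\mid\mathcal F_t], \tag{7}$$

taking the optional version. Between contacts, $p^{(V)}$ obeys the backward equation (25) of [1]. It equals $\underline\kappa$ when the reservoir is empty and $-\bar\kappa$ when it is full. Since $p^{(V)}$ is the marginal value of water, this is the Neumann condition.

The second backward equation includes the constraint on $q$, and we write it in variational form. For every admissible $\tilde a$ on the same space, with outflow $\tilde q$,

$$\mathbb E\int_0^Te^{-\delta t}\Big\{w_3a_t(\tilde a_t-a_t)+\big(f_q(Q_t,q_t)+p_t^{(V)}\big)(\tilde q_t-q_t)\Big\}\mathrm dt\ge0. \tag{8}$$

Without the constraint on $q$, this reads $w_3a_t=-\mathbb E[\int_t^Te^{-\delta(s-t)}(f_q+p^{(V)}_s)\mathrm ds\mid\mathcal F_t]$, which is (24) and (26) of [1]. We call (1), (2), (7) and (8) the *Neumann FBSDEs*.

## 3. Mathematical analysis

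### 3.1 Main results

A path *grazes* if there is a rational $t_0\in[0,T)$ such that $0<V_{t_0}<\bar V$, $\tau_{t_0}\le T$, and there is no pushing on $[\tau_{t_0},(\tau_{t_0}+r)\wedge T]$ for some $r>0$. This includes the case $\tau_{t_0}=T$.

***Theorem 1*** *Assume (5) and $\alpha>1/2$. For every $T$, $\delta$ and initial state in $E$, the Neumann FBSDEs have exactly one solution on any filtered space carrying $N$. This solution is strong, is the unique optimal control, and almost surely does not graze.*

***Theorem 2*** *Let $\alpha<1/2$, with $b,c,\rho,\underline Q,\bar q,\bar V,\delta$ arbitrary. Take $w_1=w_2=\bar\kappa=0$, $w_3=\underline\kappa=1$, $j(q)=q$ and $2T^2<\underline Q$, so that (5) holds. Let $Q_0=\underline Q$ and $q_0=\underline Q+s_0$. For every sufficiently small $s_0>0$, there is a nonempty open interval of initial volumes for which the Neumann FBSDEs have no solution. The unique optimal control then grazes with positive probability.*

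***Theorem 3*** *Assume $\alpha>3/4$, with arbitrary prices. An optimal admissible control exists. Every optimal control almost surely does not graze, and it solves the Neumann FBSDEs.*

***Remark 1*** Theorem 3 covers the objective of [1] and its fitted inflow, for which $\alpha=0.923$. Without (5), we do not assert that the FBSDEs are sufficient or that an optimal control is strong.

### 3.2 Grazing and the maximum principle

***Proposition 1*** *Let $0<\alpha<1$.*

*(a) An optimal control that almost surely does not graze solves the Neumann FBSDEs.*

*(b) Under (5), $F$ is convex. The optimal control is unique and strong, and any solution of the Neumann FBSDEs equals it.*

### 3.3 Regularity of the optimal feedback

Let $W(t,x)$ be the minimal cost on $[t,T]$ from $x$, discounted to time $t$. Set $A=-\partial_q^+W/w_3$ for $0<q<\bar q$, where $\partial_q^+$ is the right derivative, and set $A=0$ otherwise.

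***Proposition 2*** *Let $0<\alpha<1$. The function $A$ is well defined, and every optimal control satisfies $a_t=A(t,x_t)$ almost everywhere. Moreover,*

$$|A|\le C(1+Q)(T-t),\qquad A\le C(1+Q)\sqrt{\bar q-q}. \tag{9}$$

Write $E_n=\{x\in E:Q\le n,\ 1/n\le q\le\bar q-1/n\}$.

***Proposition 3*** *Assume (5) and $\alpha>1/2$. On each $E_n$, uniformly in $t$, the function $A$ is Hölder continuous with exponents $1/2$, $1/2$ and $1/3$ in $Q$, $q$ and $V$.*

Call a Borel set $G\subset[0,T]\times E$ *regular* if there are $\gamma\in(1-\alpha,1)$ and $\Lambda<\infty$ such that, for all $(t,x),(t,x')\in G$,

$$|A(t,x)-A(t,x')|\le\Lambda\big(|Q-Q'|^\gamma+|q-q'|^\gamma+|V-V'|^{\gamma/(1+\alpha)}\big). \tag{10}$$

Call an optimal control *locally regular* if there is an increasing sequence of regular sets $G_n$ with the following property. Almost surely, every $t\in(0,T)$ with $0<q_t<\bar q$ has a neighborhood on which $(s,x_s)$ stays in some $G_n$.

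***Proposition 4*** *If $\alpha>3/4$, every optimal control is locally regular.*

### 3.4 Absence of grazing

***Proposition 5*** *If $\alpha>1/2$, a locally regular optimal control almost surely does not graze.*

Under the assumptions of Theorem 1, Proposition 3 shows that the sets $[0,T]\times E_n$ are regular with $\gamma=1/2$. Theorem 1 then follows from Propositions 5 and 1. Theorem 3 follows from Lemma B below and Propositions 4, 5 and 1(a). Theorem 2 is proved at the end of **Appendix C**.

## 4. Conclusion and Perspectives

In the ranges of Theorems 1 and 3, the volume constraint enters the optimality system by stopping the backward equation for the water value at the next contact. No further multiplier for the volume is needed. For $\alpha<1/2$, the same system can be unsolvable even for a strictly convex problem.

Several cases remain open: the endpoint $\alpha=1/2$, the range $1/2<\alpha\le3/4$ without (5), and controls with a finite pointwise bound. Our counterexample uses a positive shortage price, so it does not settle the zero-price problem for $\alpha<1/2$.

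## Appendix A: Motivating scaling argument

This appendix is heuristic and is not used in the proofs. Suppose that a tangential contact is expected after a short time $s$. The value of water is bounded, so avoiding or accepting the contact justifies changing $a$ by $O(s)$, and hence $q$ by $O(s^2)$. The inflow jumps during this time typically add up to $s^{1/\alpha}$. For $\alpha<1/2$ the operator offsets them and keeps aiming at the contact. For $\alpha>1/2$ this is too expensive.

## Appendix B: Basic estimates

Constants $C$ depend on the data, and on $n$ when an index $n$ is fixed. A star denotes the supremum of a process. We write $[y]$ for the projection of $y$ onto $[0,\bar q]$, and $\mathbf e=(0,1,0)$.

**Inflow.** Equation (1) has a unique strong solution, and solutions driven by the same $N$ preserve their initial order [15]. Start from $Q$ at time $t$, and let $J_r$ be the sum of the jumps in $(t,t+r]$. Then $\underline Q\le Q_{t+r}\le Q+J_r$, and Gronwall's lemma gives

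$$\mathbb E(Q^*)^m\le C_m(1+Q)^m,\qquad \mathbb EJ_r\le CQr. \tag{11}$$

Let $Z$ be the sum of the sizes $z$ of those atoms of $N$ whose coordinates $(u,s)$ lie in a predictable set of expected area $M$. Then

$$\mathbb P(Z>y)\le\frac My\int(z\wedge y)\nu(\mathrm dz)\le CMy^{-\alpha},\qquad \mathbb EZ^\beta\le C_\beta M^{\beta/\alpha}\quad(0<\beta<\alpha). \tag{12}$$

The difference $D=Q'-Q\ge0$ of two solutions has drift $-\rho D$ and jump intensity $D\nu$. Apply Gronwall's lemma to the increasing majorants of $D$ and $Q'$ obtained by omitting their drifts, and to the product of these majorants. This gives the last two bounds in

$$D_s\ge e^{-\rho(s-t)}D_t,\qquad\mathbb ED^*\le CD_t,\qquad\mathbb E[Q'^*D^*]\le C(1+Q'_t)D_t. \tag{13}$$

**Storage cost.** The Skorokhod map $X\mapsto V$ is Lipschitz in the supremum norm [16]. Let $k(V)=-\underline\kappa V+(\underline\kappa+\bar\kappa)V^2/(2\bar V)$, so that $k'(0)=-\underline\kappa$ and $k'(\bar V)=\bar\kappa$. The chain rule gives

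$$F(X)=k(V_0)-e^{-\delta T}k(V_T)+\int_0^Te^{-\delta t}\{h(t,V_t)-\delta k(V_t)+k'(V_t)v_t\}\mathrm dt. \tag{14}$$

Subtract two such expressions and integrate the term $k'(V)(\tilde v-v)$ by parts. On any time interval, we obtain

$$|F(\tilde X)-F(X)|\le C(1+Q^*+\tilde Q^*)\sup|\tilde X-X|. \tag{15}$$

***Lemma B*** *Optimal controls exist from every $(t,x)$. The function $W$ is continuous, and*

$$|W(t,x)-W(t,x')|\le C(1+Q+Q')\big(|Q-Q'|+(T-t)|q-q'|+|V-V'|\big). \tag{16}$$

*The discounted cost incurred up to $t$, plus $e^{-\delta t}W(t,x_t)$, is a submartingale for every admissible control and a martingale for every optimal one.*

*Proof.* Given an outflow $(q_s)$ from $x$, use $[q_s+q'-q]$ from $x'$. Projection does not increase $|a|$, so (13) and (15) give (16).

The rest is the usual compactness and pasting argument [17]. A minimizing sequence has bounded $\mathbb E\int a^2$, so the laws of $(N,q)$ are tight. Independence of the future of $N$ from the past of $(N,q)$ passes to the limit. The law of $N$ is fixed and $Q$ is a function of $N$, so (15) makes the cost lower semicontinuous. This proves existence.

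Conditioning a control on $\mathcal F_t$ gives an admissible control from $(t,x_t)$, which proves the submartingale property. Nearly optimal controls can be pasted at time $t$ over a fine countable partition of $E$, using the modification above. This proves the martingale property for optimal controls.

Finally, apply these two properties on $[t,t+r]$ to $a=0$ and to an optimal control. Locally in $x$, both satisfy $\mathbb E|x_{t+r}-x|^2\le Cr$. With (16), this gives continuity in $t$. □

## Appendix C: Proofs of the propositions and of Theorem 2

### Proof of Proposition 1

**(a)** Fix a path that does not graze. Let $y=q-\tilde q$ and $Y_t=\int_0^ty_s\mathrm ds$. Let $V^\varepsilon$ be the reflection of $X+\varepsilon Y$, and let $g(t)$ be the last contact time in $[0,t]$, or 0 if there is none. We claim that

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}(V_t^\varepsilon-V_t)=Y_t-Y_{g(t)} \tag{17}$$

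unless $t=\tau_{t_0}$ for a rational $t_0$ with $0<V_{t_0}<\bar V$. These exceptional times are countable and do not include $T$.

Suppose $g=g(t)>0$. Then pushing occurs in every interval $(g-r,g)$. Indeed, otherwise $V-X$ is constant there. Since $Q$ has dense jumps and $q$ is continuous, $V$ is not constant there, so $0<V_{t_0}<\bar V$ at some rational $t_0\in(g-r,g)$. If $\tau_{t_0}<g$, or if $\tau_{t_0}=g<t$, the path grazes. The remaining case $\tau_{t_0}=g=t$ is exceptional.

By right continuity of $v$, any open interval with pushing contains a subinterval on which $V$ stays at the boundary while $v$ points outward and is bounded away from zero. At its right endpoint $u$, we have $V_u^\varepsilon=V_u$ for all small $\varepsilon$. Thus such times $u$ exist arbitrarily close to $g$ on the left. If $g=0$, take $u=0$.

Put $u'=t\wedge(g+r)$. The Lipschitz property of the reflection gives $|V^\varepsilon_{u'}-V_{u'}|\le C\varepsilon(u'-u)$. If $u'<t$, neither path has a contact in $[u',t]$ for small $\varepsilon$. Hence the quotient in (17) is $Y_t-Y_{u'}+O(u'-u)$. Letting $u,u'\to g$ proves (17).

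Now differentiate (14), and note that $g(t)<s$ is equivalent to $t<\tau_s$ for $0<s\le t$. By Fubini's theorem, the coefficient of $y_s$ is

$$e^{-\delta s}k'(V_s)+\int_s^{\tau_s\wedge T}e^{-\delta t}\{h_V-\delta k'(V_t)+k''v_t\}\mathrm dt-e^{-\delta T}k'(V_T)\mathbf 1_{\{\tau_s>T\}}=\Pi_s.$$

By (15), we may differentiate under the expectation. The left side of (8) is therefore the right derivative of $\mathcal C(a+\varepsilon(\tilde a-a))$ at zero, which is nonnegative.

**(b)** Take any two Lipschitz paths $X,\tilde X$ with the same initial value, grazing or not. By (5),

$$-\underline\kappa e^{-\delta s}\le\Pi_s\le\bar\kappa e^{-\delta s}, \tag{18}$$

with equality on the left when $V_s=0$ and on the right when $V_s=\bar V$.

The function $\mu_s=\Pi_s+\int_0^se^{-\delta t}h_V\mathrm dt$ is locally constant away from contacts. It is nondecreasing on any interval without a contact at $\bar V$. To see this, take $s<s'$ in that interval. If $\tau_s\ge s'$, then $\mu_s=\mu_{s'}$. Otherwise, by (5) and (18),

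$$\mu_s=\int_0^{\tau_s}e^{-\delta t}h_V\mathrm dt-\underline\kappa e^{-\delta\tau_s}\le\int_0^{s'}e^{-\delta t}h_V\mathrm dt-\underline\kappa e^{-\delta s'}\le\mu_{s'}.$$

Likewise, $\mu$ is nonincreasing on any interval without a contact at 0. Thus $\mu$ has finite variation, and $D=\tilde V-V$ satisfies $\int D\,\mathrm d\mu\ge0$ and $\Pi_TD_T\le0$. Integration by parts gives $\int e^{-\delta t}h_VD\,\mathrm dt\ge\int\Pi\,\mathrm dD$. Substituting (2) and using (18) and the convexity of $h$, we obtain

$$F(\tilde X)-F(X)\ge\int_0^T\Pi_s(\tilde v_s-v_s)\mathrm ds. \tag{19}$$

So $F$ has a subgradient at every path and is convex. Hence $\mathcal C$ is strictly convex.

The conditional expectation of an optimal control given $N$ is a strong admissible control. By Jensen's inequality it is optimal. It is available on every space carrying $N$, and by strict convexity it is the only optimal control there. Finally, (8), (19) and the convexity of $f$ show that any solution of the FBSDEs minimizes $\mathcal C$ on its own space. □

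### Proof of Proposition 2

Fix $t,Q,V$ and write $W(q)$. Let $q^\lambda=\lambda q^1+(1-\lambda)q^2$, $\xi=|q^1-q^2|$ and $\psi_s=(1-(s-t)/\sqrt\xi)^+$. If $y$ is an optimal outflow from $q^\lambda$, use $[y+(q^i-q^\lambda)\psi]$ from $q^i$. In the weighted sum of the control costs, the terms linear in $\dot\psi$ cancel. Since $\xi^2\int\dot\psi^2$ and $\xi\int\psi$ are at most $\xi^{3/2}$, estimate (15) gives

$$\lambda W(q^1)+(1-\lambda)W(q^2)-W(q^\lambda)\le C(1+Q)\lambda(1-\lambda)\xi^{3/2}.$$

A function with this property has one-sided derivatives with $\partial^+\le\partial^-$ [11]. Letting $\lambda\to0$, we get for $0<q<\bar q$ and $q'\in[0,\bar q]$

$$W(q')-W(q)+w_3A(t,x)(q'-q)\le C(1+Q)|q'-q|^{3/2}. \tag{20}$$

The first bound in (9) follows from (16). For the second, put $\xi=\bar q-q$. If $y$ is optimal from $\bar q$, the outflow $\min(y,\bar q-\xi\psi)$ shows that $W(q)\le W(\bar q)+C(1+Q)\xi^{3/2}$. Now take $q'=\bar q$ in (20).

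To identify an optimal $a$, fix $\lambda\in\mathbb R$ and replace the outflow by $[q_s+\lambda(s-t)]$ on $[t,t+r]$. Let $B_r$ be the event that $q_{t+r}$ is within $|\lambda|r$ of $\{0,\bar q\}$. Lemma B, (15) and (20) give

$$0\le\mathbb E\Big[\frac1r\int_t^{t+r}e^{-\delta s}\Big(\lambda a_s+\frac{\lambda^2}2\Big)\mathrm ds-\lambda e^{-\delta(t+r)}A(t+r,x_{t+r})+C_\lambda(1+Q^*)(\sqrt r+\mathbf 1_{B_r})\,\Big|\,\mathcal F_t\Big].$$

Integrate over any progressive subset of $\{0<q_t<\bar q\}$ and let $r\to0$, using continuity of translations in $L^1$. We get $\lambda(a_t-A(t,x_t))+\lambda^2/2\ge0$ almost everywhere on that set. This holds for all rational $\lambda$, so $a=A$ there. On $\{q_t\in\{0,\bar q\}\}$, both sides vanish almost everywhere. □

### Proof of Proposition 3

**Step 1: initial exponents.** By Proposition 1(b), $W$ is convex in $q$. So the left side of (20) is nonnegative, and $W$ is differentiable in $q$. Adding (20) at $q$ and at $q'$ shows that $A$ is $1/2$-Hölder in $q$. Comparing difference quotients of step $\xi$ by (16) gives

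$$|A(t,x)-A(t,x')|\le C(|x-x'|/\xi+\xi^{1/2})$$

on $E_n$. Hence $A$ is $1/3$-Hölder in $Q$ and $V$.

Put $\varepsilon=(2\alpha-1)/6$. Suppose that $A$ is $\gamma$-Hölder in $Q$ on every $E_n$, where $1/3\le\gamma<1/2$. We prove the same for $\gamma'=(\gamma+\varepsilon)/(1+\varepsilon)$. Since $1-\gamma'=(1-\gamma)/(1+\varepsilon)$, finitely many repetitions reach $1/2$.

**Step 2: approximate martingale property.** Fix $x\in E_n$ and a small $r\le T-t$. Put $\sigma=r^{1/\alpha}$, and note that $r\le\sigma^{(1+\alpha)/3}\le\sigma^{\gamma+\varepsilon}$. Follow the optimal path from $(t,x)$. On $\{J_r\le1\}$ it stays in $E_{2n}$ until $t+r$, by (9). The complement contributes $O(r)$ to the expectations below, because $\mathbb E[1+Q+J_r;J_r>1]\le Cr$.

Let $Z=A(t+r,x_{t+r})$ and $s\in[t,t+r]$. Starting from $x_s+\xi\mathbf e$, use the outflow $[q+\xi]$ until $t+r$. On $\{J_{s-t}\le1\}$, Lemma B and (15) bound $W(s,x_s+\xi\mathbf e)-W(s,x_s)$ from above by

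$$e^{-\delta(t+r-s)}\mathbb E\big[W(t+r,Q_{t+r},[q_{t+r}+\xi],V_{t+r})-W(t+r,x_{t+r})\mid\mathcal F_s\big]+Cr|\xi|.$$

Divide by $|\xi|$ and let $\xi\to0$ from both sides. This gives

$$\mathbb E\big|A(s,x_s)-\mathbb E[Z\mid\mathcal F_s]\big|\le Cr. \tag{21}$$

**Step 3: freezing the control.** Let $(Q^\circ,q^\circ,V^\circ)$ be the state reached at $t+r$ without jumps under the constant control $A(t,x)$. Define the bounded, $\gamma$-Hölder function

$$B(y)=A(t+r,y\wedge2n,q^\circ,V^\circ),\qquad y\ge\underline Q.$$

Set $\omega=\mathbb E|Z-A(t,x)|$ and $U=\int_t^{t+r}|a_s-A(t,x)|\mathrm ds$. By (21), $\mathbb EU\le r(\omega+Cr)$. We also have

$$|Q_{t+r}-Q^\circ|\le J_r,\qquad|q_{t+r}-q^\circ|\le U,\qquad|V_{t+r}-V^\circ|\le Cr(J_r+U).$$

Step 1, (12) and the inequality $(rU)^{1/3}\le r+U^{1/2}$ give

$$\mathbb E|Z-B(Q_{t+r})|\le C\big((r\omega)^{1/2}+\sigma^{(1+\alpha)/3}\big),\qquad\mathbb E|B(Q_{t+r})-B(Q^\circ)|\le C\sigma^\gamma.$$

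By (21) at $s=t$, we have $\omega\le2\mathbb E|Z-B(Q^\circ)|+Cr$. Thus $\omega\le C(\sigma^\gamma+(r\omega)^{1/2})$, and so $\omega\le C\sigma^\gamma$. Since $(\alpha+\gamma)/2\ge\gamma+\varepsilon$,

$$A(t,x)=\mathbb EB(Q_{t+r})+O(\sigma^{\gamma+\varepsilon}). \tag{22}$$

**Step 4: smoothing by the jumps.** Apply (22) to $x$ and to $x'=(Q+z,q,V)\in E_n$, where $0<z\le\sigma$. Let $L_0$ be the sum of the sizes of the atoms in $(t,t+r]$ with $u\le Q$. For either starting point, $Q_{t+r}-Q^\circ$ differs from $L_0$ by at most $\rho rJ_r$ plus a sum of type (12) with $M\le Cr^2$. The $\gamma$-th moment of this difference is $O(\sigma^{\gamma+\alpha\gamma})=O(\sigma^{\gamma+\varepsilon})$.

Outside an event of probability $O(r)$, $L_0$ can be coupled to equal a positive stable variable $L$ with Lévy measure $rQcy^{-1-\alpha}\mathrm dy$. Hence (22) holds with $Q^\circ+L$ in place of $Q_{t+r}$, with the same $L$ for both points.

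The two values of $q^\circ$ differ by $O(r\sigma^\gamma)$, and those of $V^\circ$ by $O(r\sigma+r^2\sigma^\gamma)$. So the two functions $B$ differ uniformly by $O(\sigma^{\gamma+\varepsilon})$.

A positive stable density $\varphi$ is smooth and unimodal and has a finite $\gamma$-th moment, so $\int|\varphi'(y)|y^\gamma\mathrm dy<\infty$. By scaling, $y\mapsto\mathbb EB(y+L)$ has Lipschitz constant at most $C\sigma^{\gamma-1}$. Therefore

$$|A(t,x')-A(t,x)|\le C(z\sigma^{\gamma-1}+\sigma^{\gamma+\varepsilon}).$$

By (9), this also holds when $r>T-t$. Choosing $\sigma=z^{1/(1+\varepsilon)}$ gives the exponent $\gamma'$. □

### Proof of Proposition 4

Without convexity, we need a lower bound complementing (20) along the optimal path. We obtain it from rapidly oscillating changes of the outflow, which barely move the volume.

Choose $\beta\in(0,1/3)$ with $\gamma=\beta/(1+\beta)>1-\alpha$. This is possible because $\alpha>3/4$. Define

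$$K(t,x,\xi)=2W(t,x)-W(t,x+\xi\mathbf e)-W(t,x-\xi\mathbf e).$$

By (20), $K\ge-C(1+Q)|\xi|^{3/2}$. Let $G_n$ consist of the points of $[0,T]\times E_n$ at which $K(t,x,\xi)\le\xi^{1+\beta}$ for all $\xi=2^{-i}\le1/n$. For these points and these $\xi$, (20) gives

$$|W(t,x+\xi\mathbf e)-W(t,x)+w_3A(t,x)\xi|\le C\xi^{1+\beta}.$$

With (16), we obtain $|A(t,x)-A(t,x')|\le C(|x-x'|/\xi+\xi^\beta)$ on $G_n$. Optimizing over $\xi$ gives the bound $C|x-x'|^\gamma$, so $G_n$ is regular.

Fix a rational $t_0\in[0,T)$ and an integer $m$. Let $R$ be the first time from $t_0$ on at which $q\notin(1/m,\bar q-1/m)$, capped at $T$. Let $\chi_1(u)$ be the truncation of $2\sin u$ to $[-1,1]$, and let $\chi_2(u)$ be $u\wedge1$ times the truncation of $2\cos u$. Both are Lipschitz, vanish at zero and have bounded primitives. Also $\max(|\chi_1|,|\chi_2|)=1$ on $[1,\infty)$.

For $\xi=2^{-i}\le1/m$ and $\chi\in\{\chi_1,\chi_2\}$, put

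$$\psi_t=\xi\chi\big(\xi^{-1/3}(t-t_0)^+\big),\qquad S=R\wedge\inf\{t\in[t_0,R):K(t,x_t,\psi_t)>\xi^{1+\beta}\}.$$

The outflows $q\pm\psi$ are admissible until $S$. Summed over the two signs, the control cost increases by at most $C\int\dot\psi^2\le C\xi^{4/3}$, and the cost $f$ by at most $C\xi^2$. Each outflow changes $X$ by at most $C\xi^{4/3}$. Optional stopping in Lemma B, together with (15) and (16), gives

$$\mathbb E[e^{-\delta S}K(S,x_S,\psi_S)]\le C\xi^{4/3}.$$

By right continuity, $K\ge\xi^{1+\beta}$ at $S$ on $\{S<R\}$. The lower bound on $K$ then yields $\mathbb P(S<R)\le C\xi^{1/3-\beta}$, which is summable over $i$.

Apply the Borel-Cantelli lemma to both choices of $\chi$, and recall that $K$ is even in $\xi$. Almost surely, for all large $i$, we have $K(t,x_t,\xi)\le\xi^{1+\beta}$ throughout $[t_0+\xi^{1/3},R)$. The countably many intervals $(t_0,R)$ cover $\{t\in(0,T):0<q_t<\bar q\}$, and $Q^*<\infty$. This proves local regularity. □

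### Proof of Proposition 5

**Step 1: an estimate on one window.** Fix a regular set $G$ with constants $\gamma,\Lambda$, a starting point $(t,x)$, and $\ell>0$ with $t+2\ell\le T$. Let $I$ be either $[t+\ell,t+2\ell]$ or $\{t+2\ell\}$. For a continuous outflow starting from $x$, put $X_s=V+\int_t^s(Q_u-q_u)\mathrm du$. Call the outflow *tame* if, on $[t,t+2\ell]$, one of the following holds:

1. it is absolutely continuous, $(s,Q_s,q_s,X_s)\in G$, and $\dot q_s=A(s,Q_s,q_s,X_s)$ almost everywhere;
2. $|q_s-q_t|\le\Lambda\ell^2$.

Adaptedness is not required. We claim that, for some $\varepsilon>0$ and uniformly in $(t,x)$,

$$\mathbb P\big(\text{some tame outflow has }\min\nolimits_IX=0\text{ or }\max\nolimits_IX=\bar V\big)\le C\ell^\varepsilon. \tag{23}$$

The event is a projection of a Borel set, so it is universally measurable, jointly with $(t,x)$. It suffices to treat small $\ell$, one type of outflow and one boundary. Call the corresponding event $\mathcal B$.

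Put $\sigma=\ell^{1/\alpha}$, $2\beta=\min(\alpha+\gamma,2\alpha)-1>0$ and $z_0=\sigma^{1+\beta}$. Let $H$ be the event that $N$ has an atom with time in $(t,t+\ell/2]$, $u\le\underline Q$ and size in $[z_0,2z_0]$. Every such atom is a jump of $Q$, and $\mathbb P(H^c)\le\exp(-\sigma^{-\alpha\beta}/C)$.

Given the rest of $N$, the size $z$ of the first such atom has density at most $C/z_0$. Resample it independently as $z'$, obtaining an inflow $Q'$ and an event $\mathcal B'$. Conditional independence gives

$$\mathbb P(\mathcal B\cap H)^2\le\mathbb P(\mathcal B\cap\mathcal B'\cap H).$$

By (13), $\sup|Q'-Q|\le\sigma$ outside an event of probability $C\sigma^\beta$. Suppose that this bound holds and that $\mathcal B\cap\mathcal B'\cap H$ occurs. Take two witnessing outflows, and put $m=\sup|q'-q|$.

For type 1, (10) and $\ell=\sigma^\alpha$ give

$$m\le C\ell\big(\sigma^\gamma+m^\gamma+(\ell(\sigma+m))^{\gamma/(1+\alpha)}\big)\le C\sigma^\alpha(\sigma+m)^\gamma.$$

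Since $\alpha+\gamma>1$, this forces $m\le\sigma$ for small $\ell$, and then $m\le C\sigma^{\alpha+\gamma}$. For type 2, $m\le2\Lambda\sigma^{2\alpha}$. In both cases $m\le C\sigma^{1+2\beta}$.

Say $z'\ge z$. By (13),

$$X'_s-X_s\ge\tfrac12\ell e^{-2\rho\ell}(z'-z)-2\ell m\qquad(s\in I).$$

The two extrema over $I$ are equal, so $|z'-z|\le C\sigma^{1+2\beta}$. This has probability at most $C\sigma^\beta$, which proves (23).

**Step 2: contact at the terminal time.** Fix a rational $t_0$, work on $\{0<V_{t_0}<\bar V\}$, and write $\tau=\tau_{t_0}$. On $\{\tau=T,\ Q^*\le n\}$, (9) shows that the outflow is of type 2 on $[T-2\ell,T]$, with $\Lambda$ depending on $n$. Apply (23) with $I=\{T\}$ and let $\ell\to0$. We get $\mathbb P(\tau=T)=0$.

**Step 3: earlier contacts.** Let $S_i$ be the first time from $t_0$ on at which $V$ is within $1/i$ of $\{0,\bar V\}$, capped at $T$. On $\{\tau<T\}$ we have $S_i<\tau$ and $S_i\uparrow\tau$. By quasi-left-continuity, $Q$ is almost surely continuous at $\tau$. If no pushing follows $\tau$, then $X$ has a local extremum there. Hence $q_\tau=Q_\tau>0$.

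It therefore suffices to show that the following event $\Omega_n$ is null for each $n$. On $\Omega_n$, we have $\tau+1/n\le T$ and $Q^*\le n$, there is no pushing on $[\tau,\tau+1/n]$, and one of the following holds:

- (i) $(s,x_s)\in G_n$ whenever $|s-\tau|\le1/n$;
- (ii) $q_\tau=Q_\tau=\bar q$ and $V_\tau=\bar V$;
- (iii) $q_\tau=Q_\tau=\bar q$ and $V_\tau=0$.

Let $S=S_i$, and suppose that $\Omega_n$ occurs with $\ell\le\tau-S\le2\ell\le1/n$. There is then no pushing on $[S,S+2\ell]$.

In case (i), the actual outflow witnesses the event in (23) for the starting point $(S,x_S)$.

In case (ii), the second bound in (9) gives $\bar q-q_s\le C(\tau-s)^2$ on $[S,\tau]$. Replace $q$ by $\bar q$ after $\tau$. This can only lower $X$ after $\tau$, so its maximum over $[S+\ell,S+2\ell]$ remains $\bar V$. After enlarging $\Lambda$, the modified outflow is a witness of type 2.

In case (iii), let $J$ be the sum of the jumps in $(S,S+2\ell]$, and let $c_1=\rho(\bar q-\underline Q)/2$. Suppose $J<c_1\ell/2$ and $\ell$ is small. For $s\in[S,\tau]$, equation (1) gives first $Q_s\ge\bar q-J\ge(\bar q+\underline Q)/2$, and then $Q_s-\bar q\ge c_1(\tau-s)-J$. Integration yields $V_\tau>V_S$, a contradiction. So $J\ge c_1\ell/2$, which has probability at most $C\ell^{1-\alpha}$ by (12).

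Conditioning on $\mathcal F_S$ and reducing $\varepsilon$, we conclude that

$$\mathbb P(\Omega_n,\ \ell\le\tau-S_i\le2\ell)\le C\ell^\varepsilon$$

uniformly in $i$. Summing over dyadic $\ell$ gives $\mathbb P(\Omega_n,\ \tau-S_i\le\ell_0)\le C\ell_0^\varepsilon$ for small $\ell_0$. Let $i\to\infty$ and then $\ell_0\to0$. □

### Proof of Theorem 2

Suppose that a solution exists. We show that the conditional probability of emptying the reservoir can move very little, although it must end at 0 or 1. Constants below do not depend on $s_0$ or $V_0\in(0,\bar V)$.

**Step 1: form of the solution.** By (7), $0\le p^{(V)}\le1$. By (8), $a$ minimizes the strictly convex functional $\mathbb E\int e^{-\delta t}(a^2/2+(1+p^{(V)})q)\mathrm dt$, with $p^{(V)}$ held fixed. Its unconstrained minimizer is

$$a_t=-d_t-\beta_t,\qquad d_t=\int_t^Te^{-\delta(s-t)}\mathrm ds,\qquad\beta_t=\mathbb E\Big[\int_t^Te^{-\delta(s-t)}p_s^{(V)}\mathrm ds\,\Big|\,\mathcal F_t\Big].$$

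This minimizer lies in $[-2T,0]$. It is admissible because $2T^2<\underline Q$, so it equals the solution.

Put $c_0=d_{T/2}/2$. We have $v_0=-s_0$ and $Q-\underline Q\le v+s_0$. For small $s_0$, the drift $d+\beta-\rho(Q-\underline Q)$ of $v$ is at least $c_0$ whenever $t\le T/2$ and $v\le s_0$. Also $q_t<\underline Q$ for $t\ge T/2$. Hence there is a stopping time $\zeta\le s_0/c_0$ such that $v<0$ before $\zeta$ and $v>0$ after it.

Set $\Theta=\mathbf 1_{\{X_\zeta\le0\}}$ and $\theta_t=\mathbb E[\Theta\mid\mathcal F_t]$. If $\Theta=1$, the reservoir is empty exactly on $[\tau_0,\zeta]$. Otherwise it is never empty. Thus

$$\beta_t=\mathbb E\Big[\Theta\int_t^{\zeta\vee t}e^{-\delta((s\vee\tau_0)-t)}\mathrm ds\,\Big|\,\mathcal F_t\Big]. \tag{24}$$

**Step 2: the minimum volume.** Let $S$ be a stopping time and work on $\{S<\zeta\}$. Write $\mathbb E_S,\mathbb P_S$ for conditioning on $\mathcal F_S$. Let $v^\circ(u)$ be the continuation of $v$ to time $S+u$ without jumps and with $\beta=0$. It increases at a rate in $[c_0,C]$ until its first zero $r$. The number $r$ is $\mathcal F_S$-measurable, and $S+r\le s_0/c_0$. With $J_u$ the sum of the jumps in $(S,S+u]$,

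$$0\le v_{S+u}-v^\circ(u)-\int_0^u\beta_{S+s}\mathrm ds\le J_u. \tag{25}$$

In particular $\zeta\le S+r$, and $0\le\beta_{S+u}\le r-u$ for $u\le r$.

Put $\varepsilon=(1-2\alpha)/(1+\alpha)\in(0,1)$ and $H=\{J_r\le r^{2+\varepsilon}\}$. By (12),

$$\mathbb P_S(H^c)\le Cr^{1-\alpha(2+\varepsilon)}=Cr^\varepsilon.$$

On $H$, (25) gives $S+r-\zeta\le Cr^2$ and $0\le v\le2r^2$ on $[\zeta,S+r]$. Hence $X_\zeta=X_{S+r}+O(r^4)$ on $H$. By (24),

$$\beta_{S+u}=(r-u)\theta_{S+u}+O\big(r^2+r\,\mathbb P(H^c\mid\mathcal F_{S+u})\big).$$

Define

$$m=X_S+\int_0^rv^\circ(u)\mathrm du,\qquad Y=m+\int_0^r(r-u)^2\theta_{S+u}\mathrm du.$$

Integrating (25), we obtain

$$\mathbb E_S[|X_\zeta-Y|;H]\le Cr^{3+\varepsilon},\qquad\mathbb P_S(|X_\zeta-Y|\ge r^3/24)\le Cr^\varepsilon. \tag{26}$$

**Step 3: a variance bound.** We claim that

$$\mathbb E_S(\theta_{S+r/2}-\theta_S)^2\le Cr^\varepsilon. \tag{27}$$

If $|m|>r^3$, then $Y$ has the sign of $m$ and $|Y|\ge2r^3/3$. By (26), the conditional variance of $\Theta$ is at most $Cr^\varepsilon$, which proves (27).

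If $|m|\le r^3$, then $|Y|\le2r^3$. By the definition of $\Theta$, we have $(\Theta-\theta_S)X_\zeta\le0$. So (26) and the bound on $\mathbb P_S(H^c)$ give

$$Cr^{3+\varepsilon}\ge\mathbb E_S[(\Theta-\theta_S)Y]=\int_0^r(r-u)^2\,\mathbb E_S(\theta_{S+u}-\theta_S)^2\mathrm du\ge\frac{r^3}{24}\mathbb E_S(\theta_{S+r/2}-\theta_S)^2,$$

which is again (27).

Set $S_0=0$ and $S_{i+1}=S_i+r_i/2$. Here $r_i$ is the number $r$ associated with $S_i$, and $r_i=0$ if $S_i\ge\zeta$. Each new continuation $v^\circ$ lies above the previous one, so $r_{i+1}\le r_i/2$. It follows that $X_{S_i\wedge\zeta}\to X_\zeta$, and hence $\theta_{S_i}\to\Theta$. Summing (27) over the orthogonal martingale increments gives

$$\theta_0(1-\theta_0)\le Cr_0^\varepsilon. \tag{28}$$

**Step 4: contradiction.** At $S=0$, the number $r_0$ does not depend on $V_0$ and tends to zero with $s_0$. Choose $V_0$ so that

$$-r_0^3/4<m<-r_0^3/12.$$

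Since $-\int_0^{r_0}v^\circ$ is comparable to $r_0^2$, these volumes form a nonempty open subinterval of $(0,\bar V)$ for small $s_0$. The variable $Y-m$ lies in $[0,r_0^3/3]$ and has conditional mean $\theta_0r_0^3/3$.

If $\theta_0\le1/2$, then $\theta_0\le Cr_0^\varepsilon$ by (28). Markov's inequality gives $\mathbb P_0(Y\ge-r_0^3/24)\le8\theta_0$. By (26), $\theta_0=\mathbb P_0(X_\zeta\le0)\ge1-Cr_0^\varepsilon$, which is impossible for small $s_0$.

If $\theta_0>1/2$, then $1-\theta_0\le Cr_0^\varepsilon$ and $\mathbb P_0(Y\le r_0^3/24)\le8(1-\theta_0)$. By (26), $\theta_0\le Cr_0^\varepsilon$, which is again impossible.

So the FBSDEs have no solution. By Proposition 1, the optimal control is unique and grazes with positive probability. □

## References

[1] H. Yoshioka, Towards control of dam and reservoir systems with forward-backward stochastic differential equations driven by clustered jumps, arXiv:2104.10954 (2021).

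[2] P.-L. Lions, Neumann type boundary conditions for Hamilton-Jacobi equations, Duke Math. J. 52 (1985).

[3] J. G. Garrido, F. J. Silva, E. Vilches, Hamilton-Jacobi-Bellman equations for controlled stochastic sweeping processes, arXiv:2612.35907 (2026).

[4] E. Bayraktar, J. Qiu, Controlled reflected SDEs and Neumann problem for backward SPDEs, Ann. Appl. Probab. 29 (2019).

[5] W. Lu, K. Wang, Optimal control problem for reflected McKean-Vlasov stochastic differential equations with Poisson jumps, arXiv:2607.00799 (2026).

[6] J.-D. Deuschel, L. Zambotti, Bismut-Elworthy's formula and random walk representation for SDEs with reflection, Stochastic Process. Appl. 115 (2005).

[7] D. Lipshutz, K. Ramanan, On directional derivatives of Skorokhod maps in convex polyhedral domains, Ann. Appl. Probab. 28 (2018).

[8] A. E. Bryson, W. F. Denham, S. E. Dreyfus, Optimal programming problems with inequality constraints I, AIAA J. 1 (1963).

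[9] M. d. R. de Pinho, M. M. A. Ferreira, G. V. Smirnov, Optimal control involving sweeping processes, Set-Valued Var. Anal. 27 (2019).

[10] P. Cannarsa, R. Capuani, P. Cardaliaguet, Mean field games with state constraints: from mild to pointwise solutions of the PDE system, Calc. Var. Partial Differential Equations 60 (2021).

[11] P. Cannarsa, C. Sinestrari, Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control, Birkhäuser (2004).

[12] H. Tanaka, M. Tsuchiya, S. Watanabe, Perturbation of drift-type for Lévy processes, J. Math. Kyoto Univ. 14 (1974).

[13] L. Silvestre, On the differentiability of the solution to an equation with drift and fractional diffusion, Indiana Univ. Math. J. 61 (2012).

[14] L. Marino, S. Menozzi, Weak well-posedness for degenerate SDEs driven by Lévy processes, arXiv:2107.04325 (2021).

[15] D. A. Dawson, Z. Li, Stochastic equations, flows and measure-valued processes, Ann. Probab. 40 (2012).

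[16] Ł. Kruk, J. Lehoczky, K. Ramanan, S. Shreve, An explicit formula for the Skorokhod map on $[0,a]$, Ann. Probab. 35 (2007).

[17] N. El Karoui, D. Huu Nguyen, M. Jeanblanc-Picqué, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987).
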